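# Estimating Many Conditional Variance Functions from One Simulation Experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Monte Carlo metamodeling estimates the conditional variance of a simulation output given one group of inputs, and must be rerun for every group. This paper determines the cost of treating all groups of $q$ out of $d$ inputs at once. The inputs are independent and uniform, and random numbers can be reused. The conditional means are bounded, as are the fourth moments of the output and of each partial derivative. Giving every function mean integrated squared error $\epsilon^2$ then takes of order $\epsilon^{-2}\min\{\sqrt d,\epsilon^{-1}\}$ runs for $q=1$, whereas separate experiments need $d\epsilon^{-2}$. It takes of order $\epsilon^{-q}\min\{d,\epsilon^{-2}\}$ runs for $q\ge3$, and an additional logarithm appears for $q=2$. The lower bounds cover all adaptive procedures, and all constants depend only on $q$. For $q\neq2$ the lower bounds already hold for bounded Lipschitz models. We also obtain the exact orders for deterministic models with finitely many inputs. Finally, when the pairs of interest form a graph and the budget exceeds a fixed power of $d$, the optimal error is governed by a multiplicative vertex cover number of the graph.

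## 1. Introduction

A sensitivity study rarely concerns a single input. The conditional variance function $\operatorname{Var}(Y\mid\theta_i=t)$ shows how much uncertainty remains when input $i$ is fixed at $t$, and an analyst usually wants this curve for every input. The corresponding surfaces for pairs of inputs serve the same purpose for interactions.

Multilevel Monte Carlo (MLMC) originated in parametric integration [7], and Rosenbaum and Staum [10] brought it to simulation metamodeling. Zhang and Chen [15] extended it to variance functions. For a function of $q$ inputs, at the Lipschitz convergence rate, their budget for mean integrated squared error (MISE) $\epsilon^2$ is $O(\epsilon^{-2})$ if $q=1$, $O(\epsilon^{-2}\log^2\epsilon^{-1})$ if $q=2$, and $O(\epsilon^{-q})$ if $q\ge3$.

Their application to sensitivity analysis treats one input at a time. The design variable of one experiment is part of the random number stream of the next, so the runs are not shared. Independent runs could be shared by all inputs, but smoothing them gives only the regression rate $\epsilon^{-3}$ for $q=1$ [13]. This raises a question: **how much of the multilevel gain survives when all the conditional variance functions must come from one experiment?**

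The closest earlier results answer different questions. For one conditional mean and a fixed number of inputs, Heinrich and Sindambiwe [7] and Heinrich [6] determined the optimal rates, in some cases up to logarithms. Their constants depend on the dimension. Replicated designs give all first-order Sobol' indices at a cost independent of $d$ [14], but those are scalars. Local differences have been used to estimate main effects one input at a time [1, 3]. Hall and Yatchew [5] found rates for regression with derivative data, where the derivatives are supplied and need not be bought with runs. We know of no earlier result on the optimal dependence on $d$ for the simultaneous problem.

This paper makes three contributions, under the moment conditions of Section 3.

First, we determine the optimal budget for all $q$-subsets, up to constants depending only on $q$. For a stochastic simulator the orders are as follows.

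| | Bound of [15], applied to each subset | Optimal budget |
|---|---|---|
| $q=1$ | $d\,\epsilon^{-2}$ | $\epsilon^{-2}\min\{\sqrt d,\ \epsilon^{-1}\}$ |
| $q=2$ | $d^2\epsilon^{-2}\log^2\epsilon^{-1}$ | $\epsilon^{-2}\min\{d\log(2+\frac1{d\epsilon^2}),\ \epsilon^{-2}\}$ |
| $q\ge3$ | $d^q\epsilon^{-q}$ | $\epsilon^{-q}\min\{d,\ \epsilon^{-2}\}$ |

Second, we treat deterministic models with $p$ inputs, where smoothness in the remaining inputs can be exploited. For $q=1$ the optimal MISE from $n$ runs has order $\min\{n^{-2/3},\sqrt d\,n^{-1-1/p}\}$, with absolute constants. Even for $d=1$, this makes the known rate uniform in $p$.

Third, we consider an arbitrary family of pairs. For $n$ above a fixed power of $d$, and with at least one input outside the family, the optimal MISE has order $\tau\log n/n$. Here $\tau$ is an explicit graph parameter, which is of order $d$ for a perfect matching and $\sqrt d$ for a star.

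The estimator combines three known devices: the simultaneous perturbations of Spall [12], the derivative formula for cosine coefficients used by Roustant, Gamboa and Iooss [11], and the stepwise approximation scheme of Krieg [8]. The lower bounds use Bakhvalov's averaging principle [2], and the first of them uses an integration by parts of van Trees type [4]. The main work is to construct hard models whose smoothness does not deteriorate as $d$ and $p$ grow.

Section 2 describes the problem and the estimator. Section 3 analyzes the estimator and states the main theorems. Section 4 presents the lower bounds, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Shared Designs for Conditional Variance Function Estimation

### 2.1. Basic Setup

Let $Y(\theta,\omega)$ be a simulation output, where $\theta$ is uniform on $[0,1]^d$ and $\omega$ is independent of $\theta$. Fix $1\le q\le d$. We consider two situations.

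- **Deterministic model ($p<\infty$).** Here $x=(\theta,\omega)$ is uniform on $[0,1]^p$, with $p\ge\max\{d,q+1\}$. All $p$ coordinates are called *regular*.
- **Stochastic simulator ($p=\infty$).** Here $\omega$ is uniform on $[0,1]^{\mathbb N}$, and only the coordinates of $\theta$ are regular. We set $n^{1/p}=1$.

Write $[d]=\{1,\dots,d\}$, and let $\mathcal U_q$ be the family of its $q$-subsets. For $u\in\mathcal U_q$, define
$$\mu_u=\mathbb E(Y\mid\theta_u),\qquad V_u=\operatorname{Var}(Y\mid\theta_u).$$

A *procedure with budget $n$* evaluates $Y$ exactly at no more than $n$ points $(\theta,\omega)$. It may choose them adaptively and at random. For a family $\mathcal U\subseteq\mathcal U_q$ and a class $\mathcal C$ of models, the minimax MISE is
$$R(n;\mathcal U,\mathcal C)=\inf_{\text{procedures}}\ \sup_{Y\in\mathcal C}\ \max_{u\in\mathcal U}\ \mathbb E\|\widehat V_u-V_u\|_2^2 .$$
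Only runs are counted, not arithmetic. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $q$.

### 2.2. The Estimator

Let $\varphi_0=1$ and $\varphi_j(t)=\sqrt2\cos(\pi jt)$ for $j\ge1$. For $k\in\mathbb N_0^d$, put $\varphi_k(\theta)=\prod_i\varphi_{k_i}(\theta_i)$. For $F\in\{Y,Y^2\}$ and $\beta_k=\mathbb E(F\varphi_k)$,
$$F_u:=\mathbb E(F\mid\theta_u)=\sum_{\operatorname{supp}k\subseteq u}\beta_k\varphi_k .$$

Assume $n\ge4$ and put $n_0=\lfloor n/4\rfloor$. Choose a cutoff $J\in[n]$ and an *allocation* $a_1,\dots,a_d\ge0$ with $\sum_i a_i=1$. Define
$$D(k)=\max_i a_ik_i^2 .$$
The experiment has three independent stages. The same runs serve both choices of $F$ and every $u$.

**Stage 1: control variate.** If $p<\infty$, spend at most $n_0$ runs on the approximation $g$ of $F$ from Lemma 3.4. If $p=\infty$, put $g=0$.

**Stage 2: single runs.** Take $n_0$ independent uniform points $x^{(j)}=(\theta^{(j)},\omega^{(j)})$ and set
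$$\widehat\beta_k^{\,\mathrm I}=\int g\varphi_k+\frac1{n_0}\sum_j(F-g)(x^{(j)})\,\varphi_k(\theta^{(j)}).$$

**Stage 3: paired runs.** Put $h=1/(4n)$ and $h_i=h\sqrt{a_i}$. Let $\langle t\rangle$ denote the distance from $t$ to $2\mathbb Z$, applied coordinatewise. Draw $T$ uniformly from $[0,2)^d$, signs $S$ uniformly from $\{\pm1\}^d$, and a fresh $\omega$. With $v=(h_iS_i)_{i\le d}$, compute
$$W=F(\langle T+v\rangle,\omega)-F(\langle T-v\rangle,\omega).$$
Repeat this independently $n_0$ times.

For $k$ with $D(k)>0$ and $|k|_\infty\le J$, let $i$ attain the maximum in $D(k)$, and put
$$\widetilde\varphi_k(T)=\sqrt2\sin(\pi k_iT_i)\prod_{j\ne i}\varphi_{k_j}(T_j),\qquad s_k=-2\sin(\pi k_ih_i)\prod_{j\ne i}\cos(\pi k_jh_j).$$
Let $\widehat\beta_k^{\,\mathrm{II}}$ be the average of $WS_i\widetilde\varphi_k(T)/s_k$ over the $n_0$ pairs.

Take $\widehat\beta_k=\widehat\beta_k^{\,\mathrm I}$ if $D(k)\le n^{2/p}$, and $\widehat\beta_k=\widehat\beta_k^{\,\mathrm{II}}$ otherwise. Let
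$$\widehat F_u=\sum_{\operatorname{supp}k\subseteq u,\ |k|_\infty\le J}\widehat\beta_k\varphi_k .$$
Finally, $\widehat V_u$ is the estimate for $F=Y^2$ minus the square of the estimate for $F=Y$, the latter first clipped to $[-1,1]$. The design is nonadaptive and does not depend on $J$ or $q$.

## 3. Theoretical Framework

We use two classes of models.

**Assumption 3.1 (class $\mathcal W$).** The function $Y$ is measurable, and Lipschitz in the regular coordinates with an unrestricted constant. Moreover, $\mathbb EY^4\le1$, $\mathbb E(\partial_iY)^4\le1$ for each regular $i$, and $|\mu_u|\le1$ for each $u\in\mathcal U_q$.

**Assumption 3.2 (class $\mathcal L$).** The function $Y$ is measurable, $|Y|\le1$, and $Y$ is $1$-Lipschitz in each regular coordinate.

Clearly $\mathcal L\subset\mathcal W$. For $p=\infty$, suppose that the moment and Lipschitz conditions of [15] hold for every $\theta_u$ with common constants, and that the conditional means are bounded. Then a fixed multiple of $Y$ lies in $\mathcal W$. Conversely, models in $\mathcal L$ satisfy those conditions.

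The next two lemmas are proved in Appendix A.1.

**Lemma 3.3.** *Let $Y\in\mathcal W$ and $F\in\{Y,Y^2\}$. Then $\mathbb EF^2\le1$, and $\mathbb E(\partial_iF)^2\le4$ for each regular $i$. Also $\sum_kk_i^2\beta_k^2\le\frac12$ for $i\le d$. If $p<\infty$, the last inequality holds for the $p$-variate cosine coefficients and all $i\le p$.*

**Lemma 3.4.** *Let $p<\infty$ and $Y\in\mathcal W$. From at most $n_0$ independent uniform runs one can construct $g$ with $\mathbb E\|F-g\|_2^2\le256^2\,n_0^{-2/p}$.*

### 3.1. Bias

**Proposition 3.5.** *Let $Y\in\mathcal W$ and $u\in\mathcal U_q$. Every $\widehat\beta_k$ appearing in $\widehat F_u$ is unbiased, and $\|\mathbb E\widehat F_u-F_u\|_2^2\le qJ^{-2}$.*

*Proof.* The Stage 2 estimator is unbiased conditionally on $g$. For Stage 3, use the symmetry $S\mapsto-S$ and then translation invariance on the torus:
$$\mathbb E[WS_i\widetilde\varphi_k(T)]=2\,\mathbb E\big[F(\langle T\rangle,\omega)\,S_i\,\widetilde\varphi_k(T-v)\big].$$
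Averaging over the signs gives
$$\mathbb E_S[S_i\sin\pi k_i(T_i-h_iS_i)]=-\cos(\pi k_iT_i)\sin(\pi k_ih_i),$$
$$\mathbb E_S[\cos\pi k_j(T_j-h_jS_j)]=\cos(\pi k_jT_j)\cos(\pi k_jh_j).$$
Since $\langle T\rangle$ is uniform on $[0,1]^d$ and $\varphi_k(T)=\varphi_k(\langle T\rangle)$, the expectation equals $s_k\beta_k$.

Each omitted frequency has $k_i>J$ for some $i\in u$. Lemma 3.3 therefore bounds the squared bias by $qJ^{-2}$. ∎

### 3.2. Variance

**Proposition 3.6.** *Let $Y\in\mathcal W$. If $|\operatorname{supp}k|\le q$ and $|k|_\infty\le J$, then*
$$\operatorname{Var}\widehat\beta_k\lesssim n^{-1}\min\{n^{-2/p},\ D(k)^{-1}\}.$$

*Proof.* Since $\varphi_k^2\le2^q$, Lemmas 3.3 and 3.4 give $\operatorname{Var}\widehat\beta_k^{\,\mathrm I}\lesssim n^{-1-2/p}$.

The function $\widetilde F(t)=F(\langle t\rangle,\omega)$ is periodic and Lipschitz. For fixed $v$, its mean squared increment between $T-v$ and $T+v$ is at most $4\,\mathbb E_T(v\cdot\nabla\widetilde F(T))^2$. Averaging over $S$ removes the cross terms, so
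$$\mathbb EW^2\le4\sum_ih_i^2\,\mathbb E(\partial_iF)^2\le16h^2 .$$
All the angles $\pi k_jh_j$ lie in $[0,\pi/4]$. Hence $s_k^2\ge16\cdot2^{1-q}h^2D(k)$, and $\operatorname{Var}\widehat\beta_k^{\,\mathrm{II}}\lesssim1/(nD(k))$. The switching rule selects the smaller of the two bounds. ∎

Clipping cannot increase the error in $\mu_u$, and squaring is $2$-Lipschitz on $[-1,1]$. The two propositions therefore give
$$\mathbb E\|\widehat V_u-V_u\|_2^2\lesssim J^{-2}+\frac1n\sum_{\operatorname{supp}k\subseteq u,\ |k|_\infty\le J}\min\{n^{-2/p},\ D(k)^{-1}\}.\tag{3.1}$$

### 3.3. Computational Complexity

Define
$$\Psi_1=\sqrt d\;n^{-1-1/p},\qquad \Psi_2=\frac dn\log\Big(2+\frac n{d^2}\Big),\qquad \Psi_q=\Big(\frac dn\Big)^{2/q}\quad(q\ge3).$$

**Theorem 3.7 (all subsets).** *For all $n\ge1$, $d\ge q$ and $\max\{d,q+1\}\le p\le\infty$,*
$$R(n;\mathcal U_q,\mathcal W)\asymp\min\{n^{-2/(q+2)},\ \Psi_q\}.$$
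*If $q\ne2$, the same order holds for $\mathcal L$. If $q=2$, then $R(n;\mathcal U_2,\mathcal L)\gtrsim\min\{n^{-1/2},d/n\}$.*

Inverting these orders for $p=\infty$ gives the last column of the table in Section 1, for $0<\epsilon\le1$.

For a nonempty set $\mathcal E\subseteq\mathcal U_2$ of pairs, define the *multiplicative vertex cover number*
$$\tau(\mathcal E)=\min\Big\{\sum_{i=1}^dw_i:\ w_i\ge0,\ \ w_iw_j\ge1\text{ for all }\{i,j\}\in\mathcal E\Big\}.$$

**Theorem 3.8 (selected pairs).** *Let $q=2$ and $d+1\le p\le\infty$. For every $n\ge1$,*
$$R(n;\mathcal E,\mathcal W)\lesssim\tau(\mathcal E)\,\frac{\log(2n)}n .$$
*There is an absolute constant $C_0$ such that the reverse inequality holds for $n\ge d^{C_0}$. An optimal cover $w$ gives the rate-optimal allocation $a_i=w_i/\tau(\mathcal E)$.*

The upper bounds are proved in Appendix A.2 and the lower bounds in Appendix B.3.

The square root in $\Psi_1$ can be read from (3.1). Take $p=\infty$ and $a_i=1/d$. Single runs estimate frequency $j$ with variance of order $1/n$, and paired runs with variance of order $d/(nj^2)$. The two are equal at $j=\sqrt d$, and the frequencies on each side of this point contribute of order $\sqrt d/n$.

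By comparison, Theorem 3.7 with $d=1$ shows that an experiment for one input has optimal MISE of order $1/n$. Dividing the budget among $d$ separate experiments therefore cannot improve on order $d/n$ when $n\ge d$.

For pairs, $\tau=d$ whenever $\mathcal E$ contains a perfect matching. Thus $d/2$ disjoint pairs are as costly as all $\binom d2$ pairs. The complete bipartite graph between groups of sizes $b_1$ and $b_2$ has $\tau=2\sqrt{b_1b_2}$. In particular, pairing one input with every other input has $\tau=2\sqrt{d-1}$.

The dependence on $d$ comes from bounding each partial derivative separately. If in addition $\mathbb E|\nabla_\theta Y|^4\le1$, then $a_i=1/d$ gives $\mathbb EW^2\le16h^2/d$. Switching between the estimators at $|k|_\infty=n^{1/p}$ then yields the upper bounds with $d$ replaced by $1$.

## 4. Lower Bounds

Throughout this section $p<\infty$; Appendix B.3 deduces the case $p=\infty$. We first reduce conditional variances to weighted conditional means. Put
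$$z(x)=(x_1,\dots,x_{p-1},|2x_p-1|),$$
which is again uniform on $[0,1]^p$.

**Lemma 4.1.** *Let $f:[0,1]^p\to[-1,1]$ be Lipschitz, and let $A\ge0$. Put $c=1/(4+A)$ and*
$$Y(x)=c\,(2x_p-1)\sqrt{2+f(z(x))}.$$
*If $|\partial_if|\le A$ for all $i$, then $Y\in\mathcal L$. If $\|\partial_if\|_4\le A$ for all $i$, then $Y\in\mathcal W$. For $u\subseteq[p-1]$,*
$$V_u=c^2\big(\tfrac23+H_u\big),\qquad H_u:=\mathbb E\big(z_p^2f(z)\mid z_u\big).$$

*Proof.* We have $|Y|\le\sqrt3\,c$ and $|\partial_iY|\le c(2\sqrt3+|\partial_if|)$. The reflection $x_p\mapsto1-x_p$ changes the sign of $Y$. Hence $\mu_u=0$ and $V_u=\mathbb E(Y^2\mid x_u)$. ∎

A run of $Y$ is determined by one value of $f$. It therefore suffices to bound the error in estimating the $H_u$ from $n$ values of $f$.

Let $d'=\min\{d,p-1\}$ and $b_0=\lfloor d'/q\rfloor$. Then $b_0\ge1$ and $d\le(b_0+1)q$, so $b_0\ge d/(2q)$.

**Proposition 4.2.** *Let $b,r,K$ be positive integers with $b\le b_0$, $r^2\ge b$ and $Kbr^q\ge64n$. Then*
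$$R(n;\mathcal U_q,\mathcal L)\gtrsim\begin{cases}K^{-1-1/p}\,r^{-2},&q=1,\\ K^{-1}r^{-2},&q\ge2.\end{cases}$$

The proof, in Appendix B.1, uses $K$ cells. Each cell carries an independent model that is a function of a sum over $b$ groups of inputs. A run involves all $b$ groups but returns only one linear equation.

The logarithm for pairs requires many scales at once.

**Proposition 4.3.** *Let $q=2$, and let $\mathcal E'$ be a nonempty set of pairs in $[d']$. Suppose that numbers $w_i\in[0,d]$, $\lambda_e>0$ and $\Delta\ge1$ satisfy*
$$w_iw_j=1\ \ (\{i,j\}\in\mathcal E'),\qquad\sum_{e\ni i}\lambda_e\le w_i,\qquad M:=\sum_e\lambda_e\le d,\qquad\frac1{d\Delta}\le\frac{\lambda_e}M\le\frac\Delta d .$$
*There is an absolute constant $C_1$ such that, if $X:=n/d^2\ge\max\{C_1,\Delta^{10}\}$, then*
$$R(n;\mathcal E',\mathcal W)\gtrsim\frac{M\log X}n .$$

The proof is in Appendix B.2.

## 5. Conclusion

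Under the stated moment conditions, one experiment with single and paired runs estimates all conditional variance functions of a given order at the optimal rate. For single inputs, the cost grows at most like $\sqrt d$. For subsets of any fixed size, it grows at most linearly in $d$, although the number of functions grows like $d^q$.

The logarithm for pairs is proved necessary in $\mathcal W$. Whether it is also necessary in the smaller class $\mathcal L$ is not settled here. Dependent inputs, higher smoothness and the numerical performance of the estimator are not addressed.

## Appendix A. Proofs for Section 3

### A.1. Proofs of Lemmas 3.3 and 3.4

*Proof of Lemma 3.3.* The moment bounds follow from Assumption 3.1, the identity $\partial_iY^2=2Y\partial_iY$, and the Cauchy–Schwarz inequality.

For $k_i\ge1$, the functions $\sqrt2\sin(\pi k_i\theta_i)\prod_{j\ne i}\varphi_{k_j}(\theta_j)$ are orthonormal. Integration by parts shows that the corresponding coefficients of $\partial_iF$ are $-\pi k_i\beta_k$. Bessel's inequality gives $\sum_kk_i^2\beta_k^2\le4/\pi^2<\frac12$. The same argument applies in $p$ variables. ∎

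*Proof of Lemma 3.4.* We follow the scheme of [8], keeping track of the dimension. For $j\ge0$, let
$$\mathcal K_j=\{k\in\mathbb N_0^p:\ |k|_2\le2^j\sqrt p\}.$$
Lemma 3.3 gives $\sum_k|k|_2^2\beta_k^2\le p/2$. Hence $\sum_{k\notin\mathcal K_j}\beta_k^2\le4^{-j}/2$. Moreover,
$$\sum_{k\in\mathcal K_j}\varphi_k^2\le\#\{k\in\mathbb Z^p:|k|_2\le2^j\sqrt p\}\le\sum_{k\in\mathbb Z^p}e^{p-|k|_2^2/4^j}\le\big(e(1+\sqrt\pi\,2^j)\big)^p\le(8\cdot2^j)^p .$$

Start with $g_{-1}=0$. At step $j$, take $8(8\cdot2^j)^p$ fresh uniform runs. Estimate the coefficients of $F-g_{j-1}$ on $\mathcal K_j$ by sample averages, and add the resulting series to $g_{j-1}$ to obtain $g_j$. The errors $e_j=\mathbb E\|F-g_j\|_2^2$ satisfy
$$e_j\le\tfrac12\,4^{-j}+\tfrac18\,e_{j-1}.$$
Since $e_{-1}\le1$, induction gives $e_j\le4^{-j}$.

Steps $0,\dots,j$ cost at most $(128\cdot2^j)^p$ runs. Take $g=g_j$ for the largest $j$ with $(128\cdot2^j)^p\le n_0$, or $g=0$ if there is no such $j$. In both cases the stated bound holds. ∎

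### A.2. Upper Bounds in Theorems 3.7 and 3.8

For $n<4$ the estimator $0$ suffices, because $\|V_u\|_2^2\le\mathbb EY^4\le1$. Assume $n\ge4$.

For Theorem 3.7, take $a_i=1/d$ and put $\sigma=n^{-1/p}$. At most a constant times $j^{q-1}$ frequencies supported in $u$ have $|k|_\infty=j$. So (3.1) is at most a constant times
$$J^{-2}+\frac1n\Big(\sigma^2+\sum_{j=1}^Jj^{q-1}\min\{\sigma^2,d/j^2\}\Big).$$

- The choice $J=\lceil n^{1/(q+2)}\rceil$ always gives $n^{-2/(q+2)}$.
- For $q=1$, take $J=n$. The sum is at most $\int_0^\infty\min\{\sigma^2,d/t^2\}\,dt=2\sigma\sqrt d$, which gives $\Psi_1$.
- For $q\ge2$ and $n\ge d$, take $J=\lceil(n/d)^{1/q}\rceil$. The sum is $\lesssim d\log(2+n/d^2)$ if $q=2$, and $\lesssim dJ^{q-2}$ if $q\ge3$. This gives $\Psi_q$.
- For $q\ge2$ and $n<d$, we have $\Psi_q\gtrsim1$, so the first choice suffices.

For Theorem 3.8, take $a_i=w_i/\tau$ and $J=n$. For an edge $\{i,j\}$ and $t\ge1$, the number of frequencies supported in that edge with $D(k)\le t^2$ is at most
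$$(1+t/\sqrt{a_i})(1+t/\sqrt{a_j})\le4t^2/\sqrt{a_ia_j}\le4t^2\tau .$$
Also $D(k)\le n^2$. Summing over dyadic ranges of $t$ bounds the sum in (3.1) by a constant times $\tau\log(2n)$. ∎

## Appendix B. Proofs for Section 4

In both constructions we put a prior on $f$. The worst-case risk dominates the average risk, so we may fix the internal randomness of the procedure. Each evaluation will be determined by one linear functional of the random coefficients, and we reveal that functional. Let $\mathcal T$ denote the resulting transcript.

Each functional is chosen as a function of the earlier values. By induction on the number of evaluations, the posterior density is the normalized restriction of the prior density to the affine subspace specified by $\mathcal T$.

### B.1. Proof of Proposition 4.2

**Step 1: balls on the torus.** Identify the cube with the torus $(\mathbb R/\mathbb Z)^p$, and write $|t|_1=\sum_i\operatorname{dist}(t_i,\mathbb Z)$. Let $v_j(\rho)$ be the volume of $\{|t|_1\le\rho\}$ in the $j$-dimensional torus. Scaling inside $[-\frac12,\frac12]^j$ gives
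$$v_j(\lambda\rho)\ge\lambda^jv_j(\rho)\qquad(0\le\lambda\le1).\tag{B.1}$$

Choose $\rho$ with $v_p(\rho)=1/(2K)$, and put $\delta=\rho/p$. The median of $|t|_1$ is $p/4$, and $v_p(\rho)\le(2\rho)^p/p!\le(2e\delta)^p$. Hence
$$K^{-1/p}/(4e)\le\delta\le1/4 .\tag{B.2}$$

Let $\nu$ be the uniform law on $\{|t|_1\le\rho\}$. Under $\nu$, any $q$ coordinates $t_u$ have density $v_{p-q}(\rho-|t_u|_1)/v_p(\rho)$. The maximum of this density is
$$\kappa=v_{p-q}(\rho)/v_p(\rho).$$
By symmetry, $\mathbb E_\nu|t_u|_1\le q\delta$. So $t_u$ lies in a cube of side $4q\delta$ with probability at least $\frac12$, and
$$\kappa\ge\tfrac12(4q\delta)^{-q}.\tag{B.3}$$

**Step 2: the models.** Given centers $o_1,\dots,o_K$, define
$$b_m(z)=\min\{1,\ (4/\delta)(\rho-|z-o_m|_1)_+\},\qquad\chi_m=\big(b_m-\max_{m'\ne m}b_{m'}\big)_+ ,$$
where an empty maximum is $0$. Each $\chi_m$ takes values in $[0,1]$, vanishes outside the ball of radius $\rho$ around $o_m$, and is $(8/\delta)$-Lipschitz in each coordinate. At any point, at most one $\chi_m$ is positive.

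Divide $[0,\delta/(2q)]^q$ into $r^q$ cubes $Q$ of side $\ell=\delta/(2qr)$. Put
$$\psi_Q(t)=\operatorname{sign}(t_1)\operatorname{dist}_\infty\big((|t_1|,t_2,\dots,t_q),\ Q^c\big).$$
These functions are $1$-Lipschitz in each coordinate, bounded by $\ell/2$, odd in $t_1$, and disjointly supported. They have a common squared norm $\varsigma=\int\psi_Q^2\asymp\ell^{q+2}$.

Fix $b$ disjoint $q$-subsets $u$ of $[d']$. For $\alpha=(u,Q)$, put $\psi_{m,\alpha}(z)=\psi_Q((z-o_m)_u)$. Define
$$G_m=\sum_\alpha\xi_{m,\alpha}\psi_{m,\alpha},\qquad f=\sum_m\chi_m\,\Lambda(G_m),\qquad\Lambda(t)=\delta\tanh(t/\delta).$$
The $N=Kbr^q$ coefficients $\xi_{m,\alpha}$ are independent, with density $\cos^2(\pi t/2)$ on $[-1,1]$.

Each $G_m$ is $1$-Lipschitz in each coordinate. Thus $|f|\le1$ and $f$ is $9$-Lipschitz in each coordinate, so Lemma 4.1 produces models in $\mathcal L$. For every $z$ we have $\mathbb EG_m(z)^2\le b\ell^2/4\le\delta^2/16$. Since $\Lambda'(t)\ge1-t^2/\delta^2$,
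$$\mathbb E\Lambda'(G_m(z))\ge15/16 .\tag{B.4}$$

**Step 3: sensitivity of the target.** Let $\nu_m$ be the translate of $\nu$ by $o_m$, and write $\xi_m=(\xi_{m,\alpha})_\alpha$. Define
$$\Phi_{m,\alpha}(\xi_m)=\frac1{\varsigma\kappa}\int z_p^2\,\chi_m\,\Lambda(G_m)\,\psi_{m,\alpha}\,d\nu_m .$$
The Jacobian $B_m$ of $\Phi_m$ has entries
$$(B_m)_{\alpha\alpha'}=\frac1{\varsigma\kappa}\int z_p^2\,\chi_m\,\Lambda'(G_m)\,\psi_{m,\alpha}\psi_{m,\alpha'}\,d\nu_m .$$

The $\psi_{m,\alpha}$ are orthogonal in $L^2(\nu_m)$. For the same $u$ their supports are disjoint. For different $u$, a reflection of one coordinate about $o_m$ changes the sign of their product. Their squared norms are at most $\varsigma\kappa$. The weight $z_p^2\chi_m\Lambda'(G_m)$ lies in $[0,1]$, so
$$0\preceq B_m\preceq I .\tag{B.5}$$

Now draw the centers independently and uniformly, and write $z=o_m+t$. Suppose $|t|_1\le\rho-\delta/4$. Then $\chi_m(z)=1$ unless $z$ lies in another ball, which has conditional probability at most $\frac12$ given $z$. Since $z$ is uniform, $\mathbb E[z_p^2\chi_m(z)]\ge1/6$.

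On the support of $\psi_Q$ we have $|t_u|_1\le\delta/2$. By (B.1) and Bernoulli's inequality,
$$\int_{|t|_1\le\rho-\delta/4}\psi_Q(t_u)^2\,d\nu\ \ge\ \varsigma\,\frac{v_{p-q}(\rho-3\delta/4)}{v_p(\rho)}\ \ge\ \varsigma\kappa\Big(1-\frac3{4p}\Big)^p\ \ge\ \frac{\varsigma\kappa}4 .$$
With (B.4), each diagonal entry of $B_m$ has expectation at least $\frac{15}{16}\cdot\frac16\cdot\frac14>\frac1{32}$. We may therefore fix centers for which
$$\sum_m\mathbb E\operatorname{tr}B_m\ge N/32 .\tag{B.6}$$

**Step 4: integration by parts.** Each evaluation involves at most one cell. Given $\mathcal T$, the vectors $\xi_m$ are thus independent. Each lies in an affine subspace of some codimension $n_m$, with $\sum_mn_m\le n$. Let $P_m$ be the orthogonal projection onto the direction space of this subspace.

Let $U_m$ be minus the gradient of the log prior density of $\xi_m$. Its entries are $\pi\tan(\pi\xi_{m,\alpha}/2)$, and each has second moment $\pi^2$. Put $\Phi_m^\circ=\Phi_m-\mathbb E(\Phi_m\mid\mathcal T)$.

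The prior density, extended by zero, is $C^1$ and compactly supported. Integration by parts on the subspace and (B.5) give
$$\mathbb E\big(\Phi_m^\circ\cdot P_mU_m\mid\mathcal T\big)=\mathbb E\big(\operatorname{tr}(P_mB_m)\mid\mathcal T\big)\ge\mathbb E(\operatorname{tr}B_m\mid\mathcal T)-n_m .$$
Sum over $m$ and take expectations. By (B.6), the bound $n\le N/64$ and the Cauchy–Schwarz inequality,
$$\frac N{64}\le\pi\sqrt N\,\Big(\sum_m\mathbb E|\Phi_m^\circ|^2\Big)^{1/2}.$$
Hence $\sum_m\mathbb E|\Phi_m^\circ|^2\gtrsim N$.

**Step 5: the risk.** Write $H_u=\sum_mH_{m,u}$, where $H_{m,u}$ is the contribution of cell $m$ and depends only on $\xi_m$. For $\alpha=(u,Q)$,
$$\langle H_{m,u},\psi_{m,\alpha}\rangle_{L^2([0,1]^q)}=\frac{\varsigma\kappa}{2K}\,\Phi_{m,\alpha}.$$
Posterior independence, followed by Bessel's inequality for each $m$ and $u$, gives
$$\sum_u\mathbb E\|\widehat H_u-H_u\|_2^2\ge\sum_{m,u}\mathbb E\big\|H_{m,u}-\mathbb E(H_{m,u}\mid\mathcal T)\big\|_2^2\ge\frac{\varsigma\kappa^2}{4K^2}\sum_m\mathbb E|\Phi_m^\circ|^2 .$$
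Divide by $b$ and use (B.3). The average risk over the $b$ subsets is
$$\gtrsim\ \ell^{q+2}\,\delta^{-2q}\,r^q/K\ \asymp\ \delta^{2-q}K^{-1}r^{-2}.$$
The claim follows from (B.2). ∎

### B.2. Proof of Proposition 4.3

We take $C_1$ large enough for the estimates below. Put
$$K=\lceil(X\Delta)^{1/3}\rceil,\qquad L=\lceil\tfrac1{12}\log_4X\rceil,$$
and let $\ell_0$ be the least integer with $4^{\ell_0}\ge dK^2$.

**Step 1: the prior.** For $e=\{i,j\}\in\mathcal E'$ and $\ell_0\le\ell<\ell_0+L$, let $\mathcal K_{e,\ell}$ consist of the frequencies $k$ with support $e$ such that
$$2^\ell<k_i\sqrt{w_i}\le2^{\ell+1},\qquad2^\ell<k_j\sqrt{w_j}\le2^{\ell+1}.$$
These sets are disjoint. Since $2^\ell\ge\sqrt d\ge\max_i\sqrt{w_i}$ and $w_iw_j=1$, each has between $4^\ell/4$ and $4\cdot4^\ell$ elements.

For $k\in\mathcal K_{e,\ell}$, put
$$A_k=\sqrt{\lambda_e/L}\;4^{-\ell},\qquad\eta_k=\frac{n\lambda_e}{ML\,4^\ell}.$$
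We have $K\le2(X\Delta)^{1/3}$, $4^\ell\le4dK^2X^{1/12}$ and $\Delta\le X^{1/10}$. Direct substitution gives
$$1\le\frac{X^{1/12}}{16L}\le\eta_k\le\frac KL,\qquad\frac n4\le\sum_k\eta_k\le4n,\qquad\frac{\lambda_e}MA_k^2=\frac{ML}{n^2}\,\eta_k^2 .\tag{B.7}$$

Take independent variables $t_k\sim N(0,1/\eta_k)$ and $\zeta_{m,k}\sim N(0,1)$ for $m\in[K]$. Put $\xi_{m,k}=t_k+\zeta_{m,k}$. Let $\chi_m$ be the tent of height one on $[(m-1)/K,m/K]$, and define
$$G_m=\sum_kA_k\xi_{m,k}\varphi_k,\qquad f(z)=\sum_m\chi_m(z_p)\tanh G_m(z_1,\dots,z_{d'}).$$

**Step 2: the models lie in $\mathcal W$ with high probability.** Fix $m$. The $\xi_{m,k}$ are independent and have variances at most $2$. Consider any of the functions $\partial_iG_m$ and $2^{\ell_0}M^{-1/2}G_m$. It has the form $g=\sum_kc_kZ_ke_k$, where the $Z_k$ are independent standard normal variables and the $e_k$ are orthonormal and bounded by $2$. Moreover,
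$$\sum_kc_k^2\lesssim1,\qquad\max_kc_k^2\lesssim4^{-\ell_0}.$$
For $\partial_iG_m$, these bounds follow from $A_k^2k_i^2\le4\lambda_e4^{-\ell}/(Lw_i)$ and $\sum_{e\ni i}\lambda_e\le w_i$. For the other function they follow directly from the definition of $A_k$.

Gaussian fourth moments give $\mathbb E\|g\|_4\lesssim1$. The inequality $\|g\|_4^2\le\|g\|_2\|g\|_\infty$ shows that $Z\mapsto\|g\|_4$ has squared Lipschitz constant $\lesssim2^{-\ell_0}$. An $s$-Lipschitz function of a standard Gaussian vector exceeds its mean by $1$ with probability at most $e^{-1/(2s^2)}$ [9].

We apply this to all the functions above, of which there are at most $(d+1)K$. Since $2^{\ell_0}\ge K\sqrt d$ and $K$ is large, there is an event $\mathcal G$ of probability at least $23/24$ on which
$$\|\partial_iG_m\|_4\lesssim1,\qquad\|G_m\|_4^4\lesssim\frac{M^2}{d^2K^4}\qquad\text{for all }i\text{ and }m.\tag{B.8}$$
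As $|\chi_m'|\le2K$ and $M\le d$, every partial derivative of $f$ then has $L^4$ norm $\lesssim1$. By Lemma 4.1, the corresponding models lie in $\mathcal W$.

**Step 3: linearization.** Put $\gamma_m=\int_0^1y^2\chi_m(y)\,dy$ and $\gamma=\sum_m\gamma_m$. Then $\gamma_m\le1/K$ and $\gamma\ge1/16$. For $k$ with support $e$,
$$\langle H_e,\varphi_k\rangle=y_k+\varrho_k,\qquad y_k=A_k\Big(\gamma t_k+\sum_m\gamma_m\zeta_{m,k}\Big),$$
where $\varrho_k$ is the contribution of $\tanh G_m-G_m$.

Use the weighted norm $|y|_*^2=\sum_k(\lambda_e/M)\,y_k^2$, where $e$ is the support of $k$. On $\mathcal G$, the inequality $|\tanh s-s|\le s^2$, Bessel's inequality and (B.8) give
$$|\varrho|_*^2\le\frac\Delta d\max_m\|G_m\|_4^4\lesssim\frac{\Delta M}{d^2K^3}\le\frac Mn .\tag{B.9}$$

**Step 4: the posterior.** Each evaluation reveals at most one linear functional of one vector $\xi_m=t+\zeta_m$. Let $\Pi_m$ be the orthogonal projection onto the span of the functionals revealed in cell $m$. Put $\Pi=\sum_m\Pi_m$, so that $\operatorname{tr}\Pi\le n$.

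Given $\mathcal T$, all the coefficients are jointly Gaussian, and $t$ has precision matrix $\operatorname{diag}(\eta)+\Pi$. Hence
$$\operatorname{Var}(t_k\mid\mathcal T)\ge(\eta_k+\Pi_{kk})^{-1}.$$
Gaussian conditioning does not increase variances, so $\operatorname{Var}(\sum_m\gamma_m\zeta_{m,k}\mid\mathcal T)\le1/K$.

Now use $\operatorname{Var}(Z+Z')\ge\frac12\operatorname{Var}Z-\operatorname{Var}Z'$, then (B.7) and the Cauchy–Schwarz inequality:
$$\begin{aligned}\sum_k\frac{\lambda_e}M\operatorname{Var}(y_k\mid\mathcal T)&\ge\frac{ML}{n^2}\sum_k\eta_k^2\Big(\frac{\gamma^2}{2(\eta_k+\Pi_{kk})}-\frac1K\Big)\\&\ge\frac{ML}{n^2}\Big(\frac{\gamma^2(n/4)^2}{10n}-\frac{4n}L\Big)\ \ge\ c\,\frac{ML}n .\end{aligned}$$
Here $c>0$ is absolute, because $L$ is large.

**Step 5: the risk.** Put $\widehat y_k=\langle\widehat H_e,\varphi_k\rangle$. Every Gaussian vector $Z$, centered or not, satisfies $\mathbb E|Z|^4\le3(\mathbb E|Z|^2)^2$. The Paley–Zygmund inequality, applied conditionally on $\mathcal T$, gives
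$$\mathbb P\big(|\widehat y-y|_*^2\ge cML/(2n)\big)\ge1/12 .$$
This event intersects $\mathcal G$ with probability at least $1/24$. On the intersection, (B.9) and the size of $L$ imply
$$\sum_e\frac{\lambda_e}M\|\widehat H_e-H_e\|_2^2\ge|\widehat y-y-\varrho|_*^2\gtrsim\frac{ML}n .$$
The weights $\lambda_e/M$ sum to one. Averaging over the prior conditioned on $\mathcal G$ proves the proposition. ∎

### B.3. Lower Bounds in Theorems 3.7 and 3.8

A model with finitely many coordinates is also a model with $p=\infty$. Taking $p=\max\{d+1,\lceil\log n\rceil\}$ gives $n^{-1/p}\ge1/e$. It is therefore enough to treat finite $p$.

**Theorem 3.7, $q=1$.** In Proposition 4.2 choose
$$b=\min\{b_0,\lfloor n^{2/3}\rfloor\},\qquad r=\lceil\sqrt b\,\rceil,\qquad K=\lceil64n/(br)\rceil .$$
Then $K\lesssim nb^{-3/2}$, and the lower bound is $\gtrsim b^{-1}(b^{3/2}/n)^{1+1/p}$. If $b=b_0$, this is $\gtrsim\sqrt d\,n^{-1-1/p}$. Otherwise $b\asymp n^{2/3}$, and it is $\gtrsim n^{-2/3}$.

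**Theorem 3.7, $q\ge2$.** Choose
$$K=1,\qquad b=\min\{b_0,\lfloor n^{2/(q+2)}\rfloor\},\qquad r=\lceil(64n/b)^{1/q}\rceil .$$
Since $b^{1+q/2}\le n$, we have $r^2\ge b$. Proposition 4.2 gives
$$R(n;\mathcal U_q,\mathcal L)\gtrsim(b/n)^{2/q}\gtrsim\min\{n^{-2/(q+2)},\ (d/n)^{2/q}\}.$$
This settles $q\ge3$ and the statement about $\mathcal L$ for $q=2$. It also settles $q=2$ in $\mathcal W$ when $n/d^2$ is bounded.

For larger $n/d^2$, apply Proposition 4.3 to $b_0$ disjoint pairs, with $w_i=\lambda_e=1$ and $\Delta=4$. Since $M=b_0\ge d/4$, the result is $\gtrsim\Psi_2$.

**Theorem 3.8.** Here $d'=d$. Give isolated vertices weight zero. On the other vertices write $w_i=e^{y_i}$, and minimize $\sum_ie^{y_i}$ subject to $y_i+y_j\ge0$ on the edges. The minimum is attained and $2\le\tau\le d$.

The constraints are linear, so the Karush–Kuhn–Tucker conditions hold. They provide $\lambda_e\ge0$ with $\sum_{e\ni i}\lambda_e=w_i$, and with $w_iw_j=1$ whenever $\lambda_{\{i,j\}}>0$. In particular, $\sum_e\lambda_e=\tau/2$.

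Discard the edges with $\lambda_e<d^{-2}$. This removes total weight at most $1/2\le\tau/4$. The remaining edges satisfy the hypotheses of Proposition 4.3 with $M\ge\tau/4$ and $\Delta=d^2$. Since $d\ge2$, a sufficiently large absolute $C_0$ ensures that $n\ge d^{C_0}$ implies both $X\ge\max\{C_1,d^{20}\}$ and $\log X\asymp\log(2n)$. Hence $R(n;\mathcal E,\mathcal W)\gtrsim\tau\log(2n)/n$. ∎
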